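# Bayesian Reinforcement Learning via Long Stages: A Square Law for Dirichlet Beliefs with Bounded Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a Bayesian agent can follow a Markov policy before it must consult its belief again. The horizon is $T$, the rewards are known and sum to at most one, and there are polynomially many states and actions. The belief is a product of Dirichlet distributions, each with bounded support and total count at least $n$. We prove that the best tree of Markov policies that branches every $K$ steps, and after any transition of prior mean probability below $1/K$, loses at most $T^{o(1)}\sqrt{TK}/n+1/T$ against the Bayes-optimal policy. With a matching lower bound, this shows that for $\sqrt T\le n\le T$ and small constant error, the worst-case depth required is $(T/n)^2$ up to a factor $T^{o(1)}$. The same square governs computation. We give a planner with cost $\exp(\tilde O((T/n)^2))$. Under the randomised Exponential Time Hypothesis, the square cannot be improved when action sets may depend on time. The main tool is a Gaussian-smoothed version of the Derman–Strauch theorem.

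## 1 INTRODUCTION

An agent that acts in an unknown environment must weigh immediate reward against information that may pay off later. Bayesian Reinforcement Learning (BRL) turns this into a planning problem over beliefs. Its solution, the Bayes-optimal policy, reconsiders its plan after every observation. The planning tree therefore has one level for each of the $T$ time steps.

Grover, Basu and Dimitrakakis (2020) proposed to branch only once every $K$ steps and to follow a Markov policy in between. Their algorithm, DSS, has cost exponential in $T/K$ instead of $T$. The motivation is that beliefs change slowly. Their analysis assumes a decay rate for the belief error, with an unspecified constant, so it does not say how large $K$ may be for a given belief.

We answer this question for Dirichlet beliefs with bounded support and counts at least $n$. It takes about $n$ observations to change such a belief substantially, so one might expect $K\approx n$ to work. In the worst case it does not. Up to subpolynomial factors, the right stage length is $K\approx n^2/T$, which gives depth $(T/n)^2$. In particular, counts below $\sqrt T$ do not allow the depth to be reduced by more than a constant factor.

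Section 2 gives the setting and earlier work, and Section 3 describes our two constructions. Section 4 contains the upper bounds and Section 5 the lower bounds. Full proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Markov Decision Process (MDP)

We consider finite state and action spaces $S$ and $A$, a fixed initial state, and times $t=0,\dots,T-1$. The admissible actions at time $t$ form a non-empty set $A_t(s)\subseteq A$. Transition probabilities do not depend on time.

Rewards $r_t(s,a)\ge0$ are known and sum to at most $1$ along every possible path. This covers average rewards and truncated, normalised discounted rewards. A *Markov policy* maps the time and the current state to a distribution over admissible actions.

We write $N=\max\{T|S||A|,10\}$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

### 2.2 Bayes Adaptive MDP (BAMDP)

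Each state–action pair $j$ is either *known* or *unknown*. The transition laws of the unknown pairs are independent, and that of $j$ is Dirichlet with parameters $n_jp_j(y)$. Here $n_j$ is the total count, $p_j$ is the prior mean, and $y$ ranges over the support of $p_j$.

After observing $m_j(y)$ transitions from $j$ to $y$, and $m_j$ in total from $j$, the agent predicts
$$P_m(y\mid j)=\frac{n_jp_j(y)+m_j(y)}{n_j+m_j}.$$
At known pairs, $P_m$ is the known law. The BAMDP draws each next state from $P_m$ at the current counts. Its optimal value is $v^*$, attained by a policy $\pi^*$. The *loss* of a policy is $v^*$ minus its value.

**Definition 1.** A *staged policy* divides time into stages. At the start of a stage it selects a Markov policy, using the entire history and possibly randomness. It follows that policy until the stage ends, which may happen at any stopping time. Its *depth* is the expected number of stages.

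**Definition 2.** Fix $K$. A transition $(j,y)$ from an unknown pair is *rare* if $p_j(y)<1/K$, and *common* otherwise. A *$K$-step tree* is a staged policy whose stages end after $K$ steps or immediately after a rare transition, whichever comes first. The best value of such a tree is $v^K$.

Without rare transitions, the stages have fixed length $K$, as in Grover et al. (2020).

### 2.3 Related Work

**Myopic:** BEB (Kolter and Ng, 2009) and BOLT (Araya-López et al., 2012) solve a single modified MDP. Their guarantees relative to the Bayes-optimal policy become informative only when the counts exceed the horizon. Our main range is $n\le T$.

**Lookahead:** Sparse sampling (Kearns et al., 1999) costs exponentially in the horizon. Wang et al. (2005) and Guez et al. (2012) make belief-tree search more selective, without worst-case bounds that remove this cost. Dynamic programming over counts (Duff, 2002) is exponential in the number of unknown parameters. Recent complexity results for finitely supported priors include Chen et al. (2024) and Bordais and Raskin (2026).

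**Limited adaptivity:** In one known MDP, a Markov policy can reproduce the state–action marginals of any policy (Derman and Strauch, 1966). Kwon et al. (2024) use concatenations of Markov policies to bound coverage in latent MDPs. Qiao et al. (2022) obtain low regret with few policy switches in episodic problems. Kong and Indelman (2026) use computable bounds to decide when replanning can be skipped. None of these bounds the loss against the Bayes-optimal policy in terms of counts.

**Our contribution:** We find the worst-case trade-off between depth and loss up to subpolynomial factors, and the exponent of the planning time. Three ideas are borrowed. Smoothing by a persistent random offset appears in Krylov (1999) and Kalai and Vempala (2005). Our simulation lemma builds on the Derman–Strauch construction. Our planner stores counts by the sample-and-hold rule of Estan and Varghese (2002).

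## 3 SHADOWING & SPARSE COUNTS

Both constructions measure counts through an additive statistic $x(m)$. It has one coordinate for each unknown pair and one for each common transition:
$$x_j=\frac{m_j}{K},\qquad x_{j,y}=\frac{m_j(y)-p_j(y)m_j}{\sqrt{Kp_j(y)}}.$$
Call $m$ *regular* if, for every transition from an unknown pair,
$$|P_m(y\mid j)-p_j(y)|\le\tfrac12\sqrt{\max\{p_j(y),1/K\}/K}.$$
For regular counts, a common transition has probability between $p_j(y)/2$ and $3p_j(y)/2$. A rare one has probability at most $3/(2K)$. Let $\tilde P_m=P_m$ when $m$ is regular, and $\tilde P_m=P_0$ otherwise.

The first construction builds a $K$-step tree. It maintains a fictitious *shadow history* and a vector $\zeta$ that absorbs the difference between the real and shadow statistics.

**Algorithm 1 (Shadowing).** Start with an empty shadow history and $\zeta=\zeta_0\sim\mathcal N(0,h^2I)$. In each stage:

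1. Form the known MDP of this stage, with kernel $\tilde P_{m'}$, where $m'$ are the shadow counts. A rare transition leads to an absorbing state that records the transition and its time.
2. Let $\mathbb Q$ be the law of the stage path in this MDP under $\pi^*$, continued from the shadow history.
3. Use $\zeta$ to select the Markov policy given by Lemma 3 below. Run it in the real environment. Let $s$ be the resulting terminal state of the stage MDP, and $u$ the statistic of the real stage.
4. Draw a shadow path $\omega$ ending in $s$, with probability proportional to
$$\mathbb Q(\omega)\exp\!\big(-\|\zeta+u-x(\omega)\|^2/2h^2\big).$$
If $\mathbb Q$ gives $s$ probability zero, copy the real path instead.
5. Append $\omega$ to the shadow history and set $\zeta\leftarrow\zeta+u-x(\omega)$.

At every stage boundary, the real counts $m$ and shadow counts $m'$ agree on rare transitions, and
$$x(m)-x(m')=\zeta-\zeta_0.\tag{1}$$

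The second construction is a planner.

**Algorithm 2 (Sample-and-hold planning).** Keep counts $m'$ for at most $D$ *held* pairs. A transition from a held pair is always recorded. After a transition from any other unknown pair, hold that pair and record the transition if it is rare, or if an independent coin of bias $1/K$ succeeds. Once $D$ pairs are held, add no more. Solve by backward induction the MDP on triples $(t,s,m')$ whose next state is drawn from $P_{m'}$.

## 4 THEORETICAL ANALYSIS

We need two assumptions, both of which can be read off the belief.

**Assumption 1.** Every unknown pair has total count $n_j\ge n$.

**Assumption 2.** Every unknown pair has at most $b$ possible successors.

Individual Dirichlet parameters may be arbitrarily small. We assume no mixing, communication or resets.

**Theorem 1.** *Let $1\le K\le T$ and $1\le q\le N$ be integers, and put $\Lambda=(Cq\ln N)^{q+2}\,T^{3/q}$. Under Assumptions 1 and 2,*
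$$v^*-v^K\le\Lambda\,b\,\frac{\sqrt{TK}}{n}+\frac1T.$$
*When the right side is below $1$, every $K$-step tree has depth at most $5bT/K$.*

For fixed $q$, the dependence on $|S|$ and $|A|$ is polylogarithmic. If $N$ is polynomial in $T$, then $q=\lceil\sqrt{\ln T}\rceil$ gives $\Lambda=T^{o(1)}$.

**Theorem 2.** *Under Assumptions 1 and 2, for any $\varepsilon\in(0,1)$, one can compute $v^*$ to within $\varepsilon$, and a policy of loss at most $\varepsilon$, with*
$$\exp\Big(Cb^4\ln^5(N/\varepsilon)\,\big(1+\tfrac{T}{\varepsilon n}\big)^2\Big)$$
*arithmetic operations.*

### 4.1 Proof Overview

We first need estimates on how counts affect predictions.

**Lemma 1 (Stability).**

(a) *Under any policy, the counts in the BAMDP are regular at all times, except with probability $2N^2e^{-n/(14K)}$.*

(b) *If $m'$ is regular, $m$ and $m'$ agree on rare transitions, and $\|x(m)-x(m')\|_\infty\le R$, then for every $j$,*
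$$\chi^2\big(P_m(\cdot\mid j)\,\|\,P_{m'}(\cdot\mid j)\big)\le5bR^2K/n^2.$$

(c) *Select at most $K$ transitions, each before its outcome is seen, and each drawn from $P_m$ for some regular $m$. For $\ell\ge1$, except with probability $e^{-\ell}$, all partial sums of their statistics have Euclidean norm at most $R_\ell=C\sqrt b\,\ell$.*

**Lemma 2 (Change of environment).** *Run one agent for $T$ steps in two environments. Suppose that, before a stopping time $\tau$, the first next-state law is within $\chi^2$-divergence $\kappa$ of the second. Then the two runs are within total variation*
$$\sqrt{T\kappa/2}+\mathbb P(\tau<T),$$
*where the probability may be computed in either environment.*

These lemmas show that freezing the belief during each stage changes the process by about $\sqrt{TK}/n$. That is not enough for Theorem 1. Even with frozen transitions, an optimal policy uses observations from the current stage, because they determine the next belief. Replacing it by the Derman–Strauch policy preserves the final state but destroys the joint law of state and counts. The resulting errors can accumulate over $T/K$ stages.

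The next lemma preserves this joint law after Gaussian smoothing. Its error is an arbitrarily high power of the smoothing parameter, and it does not depend on the dimension $d$.

**Lemma 3 (Smoothed Markov simulation).** *Let $N_0\ge100$, let $1\le q\le N_0$ be an integer, and let $0<\sigma\le1/4$. Put $\ell=C_0q\ln N_0$, where $C_0$ is a large absolute constant.*

*Consider a known MDP with a fixed initial state, times $0,\dots,K$, and $(K+1)|S||A|\le N_0$. Each transition carries a vector in $\mathbb R^d$, and the norms of these vectors sum to at most $N_0$ along any path. Let $u_t$ be the sum of the first $t$ vectors. Suppose that, for some $R\ge1$, every policy satisfies $\mathbb P(\max_t\|u_t\|>R)\le e^{-\ell}$.*

*Let $\zeta\sim\mathcal N(0,h^2I)$ with $h=R(100\ell)^q/\sigma$. For every policy $\pi$ run independently of $\zeta$, there is a randomised rule that selects a Markov policy from $\zeta$, such that:*

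(i) *the laws of $(s_K,\zeta+u_K)$ under this rule and under $\pi$ are within total variation $\delta=3(2\sigma)^{q+1}+1/N_0$;*

(ii) *the differences between their probabilities of $\{s_t=s,a_t=a\}$ have absolute sum at most $1/N_0$ over all $(t,s,a)$.*

*Proof of Theorem 1 (sketch).* Suppose that real transitions were drawn from the shadow belief. By Lemma 3, each stage would then extend the shadow history as $\pi^*$ does, and leave $\zeta$ almost an independent Gaussian. By (1), the real and shadow statistics would stay close, however many stages have passed. Lemmas 1 and 2 then return us to the real environment, and we pay for that discrepancy only once. ∎

## 5 WORST-CASE ANALYSIS

**Environments.** Both lower bounds use *slow coins*. A slow coin is a pair with three outcomes, $+$, $-$ and a self-loop, with Dirichlet parameters $(\alpha,\alpha,2\alpha(\lambda-1))$. A *toss* ends when the self-loop is left, which takes about $\lambda$ steps.

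The total count is $2\alpha\lambda$. The exit probability is independent of the conditional probability of $+$, which is $\mathrm{Beta}(\alpha,\alpha)$. Hence, after $k$ tosses with signs summing to $Z$, the next sign has mean
$$Z/(2\alpha+k).\tag{2}$$
The signs move a random walk, which adds up many small advantages.

**Theorem 3.** *For every $n$, $T$ and $1\le D\le cT$, there is an instance with $b=3$, $N=O(T^3)$ and counts at least $n$, on which every staged policy of depth at most $D$ loses at least*
$$c\min\Big\{1,\frac{T}{n\sqrt D}\Big\}.$$
*Its rewards and action sets do not depend on time.*

The randomised Exponential Time Hypothesis (ETH) states that bounded-error algorithms for 3-SAT need time exponential in the number of variables.

**Theorem 4.** *Assume the randomised ETH. There is $\varepsilon_0>0$ such that the following holds for all fixed $\theta\in[1/2,1)$ and $\gamma>0$. No algorithm approximates $v^*$ to within $\varepsilon_0$ in time $\exp(T^{2-2\theta-\gamma})$ on instances with $b=3$, $N$ polynomial in $T$, counts at least $T^\theta$, and time-dependent action sets.*

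The same bound applies to producing and executing a near-optimal policy, since its value can be estimated by simulation.

### 5.1 Analysis of Results

**Corollary 1 (Square law).** *Fix $b\ge3$ and $k\ge4$, and let $2/T\le\varepsilon\le c$. Over instances satisfying Assumptions 1 and 2 with $N\le T^k$, the worst-case depth needed for loss at most $\varepsilon$ is*
$$\min\Big\{T,\;1+\Big(\frac{T}{\varepsilon n}\Big)^2\Big\},$$
*up to a factor $T^{o(1)}$.*

*Proof.* For the upper bound, take $K=\lfloor\min\{T,\varepsilon^2n^2/(4\Lambda^2b^2T)\}\rfloor$ in Theorem 1. If this is zero, use $\pi^*$, which has depth $T$. The lower bound is Theorem 3. ∎

Theorem 3 allows arbitrary stopping times. So the simple schedule in Definition 2 is essentially optimal in the worst case.

For $n=T^\theta$ with $1/2\le\theta<1$ and small constant error, the depth is $T^{2-2\theta+o(1)}$. Under the conditions of Theorem 4, the planning time is $\exp(T^{2-2\theta+o(1)})$. The logarithm of the best planning time thus matches the best tree depth, up to subpolynomial factors.

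## 6 DISCUSSION AND FUTURE WORK

Trees of Markov policies can be much shallower than the horizon while staying near Bayes-optimal. For Dirichlet beliefs with bounded branching, the worst-case saving begins at $n\approx\sqrt T$ and follows a square law.

The results have three limitations.

- Theorem 1 is an existence result, since Algorithm 1 uses $\pi^*$. Its stage policies may depend on time. We do not show that the Thompson-sampled candidates of DSS contain them.
- The factor $\Lambda$ is subpolynomial rather than polylogarithmic, and we have not optimised the dependence on $b$.
- Theorem 4 uses time-dependent action sets. We do not determine the exponent of the planning time for fully stationary problems, although Corollary 1 does hold for them.

Lemma 3 requires only an additive statistic. It may therefore also apply to other conjugate beliefs.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

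We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If a martingale starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $V$, then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2V+2ar/3))$.

(a) Fix $(j,y)$ and put $p^+=\max\{p_j(y),1/K\}$. The process $P_m(y\mid j)$ is a martingale. At the $i$th visit to $j$, it moves by at most $1/(n+i)$, with conditional variance at most $P_m(y\mid j)/(n+i)^2$.

Stop it when it leaves the interval allowed by regularity. Before then it is at most $3p^+/2$, so we may take $a=1/n$ and $V=3p^+/(2n)$. With $r=\frac12\sqrt{p^+/K}\le p^+/2$, the probability of leaving is at most $2e^{-n/(14K)}$. There are at most $N^2$ transitions.

(b) Write $\Delta=m-m'$. Then
$$P_m(y\mid j)-P_{m'}(y\mid j)=\frac{\Delta_j(y)-P_{m'}(y\mid j)\Delta_j}{n_j+m_j},\qquad|\Delta_j|\le RK.$$
For common $y$, the numerator has absolute value at most
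$$R\sqrt{Kp_j(y)}+\tfrac12\sqrt{p_j(y)/K}\,RK=\tfrac32R\sqrt{Kp_j(y)}.$$
Since $P_{m'}(y\mid j)\ge p_j(y)/2$, its contribution to $\chi^2$ is at most $4.5R^2K/n^2$.

For rare $y$ we have $\Delta_j(y)=0$. Its contribution is at most $P_{m'}(y\mid j)R^2K^2/n^2\le1.5R^2K/n^2$. Sum over at most $b$ successors.

(c) The statistic of one transition has norm at most $2$. By regularity, its conditional mean has norm at most $2\sqrt b/K$, and its conditional second moment is at most $4b/K$. The means therefore contribute at most $2\sqrt b$. Apply Bernstein's inequality to the centred sum, with $a=4$ and $V=4b$. ∎

### A.2 Proof of Lemma 2

Include the agent's internal variables in the run. By the chain rule and $\mathrm{KL}\le\chi^2$, the runs stopped at $\tau$ have divergence at most $T\kappa$. By Pinsker's inequality, they can be coupled to agree except with probability $\sqrt{T\kappa/2}$. When they agree and $\tau\ge T$, the full runs agree. ∎

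### A.3 Proof of Lemma 3

Put $\eta=(100\ell)^{-q}$. Multiply all vectors by $\eta/R\le1$, so that now $R=\eta$ and $h=1/\sigma$. Write $\zeta=z+z'$, with independent
$$z\sim\Gamma=\mathcal N(0,I),\qquad z'\sim\mathcal N(0,(\sigma^{-2}-1)I).$$
The rule draws $z$ from its conditional law given $\zeta$ and runs a Markov policy $\pi_z$. We construct $\pi_z$ so that the moments of $z+u_t$ up to degree $q$ almost match those under $\pi$, at every time and state.

Call a quantity *negligible* if it is at most $N_0^{C'q}e^{-\ell/4}$, for an absolute constant $C'$ independent of $C_0$. Put $\beta=N_0^{-4}$. For large $C_0$, negligible quantities are at most $\beta\eta$.

**Gaussian polynomials.** Let $\mathcal H$ be the space of polynomials of degree at most $q$, with the inner product of $L^2(\Gamma)$. We use two facts about a polynomial $f$ of degree at most $i$.

The first is hypercontractivity (Janson, 1997): $\|f\|_k\le k^{i/2}\|f\|_2$ for $k\ge2$.

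The second is
$$\Big\|\sup_{\|v\|\le r}|f(\cdot+v)-f|\Big\|_2\le\big((1+r)^i-1\big)\|f\|_2.\tag{3}$$
Indeed, the Hermite expansion gives $\mathbb E\|\nabla^kf\|_{\rm HS}^2\le\frac{i!}{(i-k)!}\|f\|_2^2$. The $k$th Taylor term therefore contributes at most $\binom ikr^k\|f\|_2$.

Let $\Theta_v$ be the adjoint on $\mathcal H$ of the shift $f\mapsto f(\cdot+v)$. Then $\Theta_v\Theta_{v'}=\Theta_{v+v'}$, and (3) gives $\|\Theta_v\|\le(1+\|v\|)^q$.

**Step 1: remove small probabilities.** Add a dummy action at time $K$, and modify $\pi$ forward in time.

- If surviving paths reach $(t,s)$ with probability below $|A|\beta$, discard all paths that visit $(t,s)$.
- Otherwise, replace each action of joint probability below $\beta$ by the most probable action at $(t,s)$.

This affects probability at most $2N_0\beta$. Every retained triple has surviving probability $w_{tsa}\ge\beta$. Write $w_{ts}=\sum_aw_{tsa}$.

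From now on, $\pi$ denotes the modified policy, and all indices refer to retained states and actions. Under $\pi_z$, we also discard paths that visit a removed state. This is only a device in the analysis, and $\pi_z$ is arbitrary at those states.

Define the target $\mu_{tsa}\in\mathcal H$ by
$$\langle\mu_{tsa},f\rangle=\mathbb E^\pi\big[f(z+u_t);\ \text{survival},\ s_t=s,\ a_t=a\big],$$
where $z\sim\Gamma$ is independent of the path. Splitting according to whether $\|u_t\|\le\eta$, and using (3), gives
$$\|\mu_{tsa}-w_{tsa}\|_2\le2q\eta w_{tsa}+e^{-\ell}(1+N_0)^q\le3q\eta w_{tsa}.\tag{4}$$
Write $\mu_{ts}=\sum_a\mu_{tsa}$, and let $\psi$ be the vector carried by the transition $(t,s,a,s')$. Then
$$\mu_{t+1,s'}=\sum_{s,a}P(s'\mid s,a)\,\Theta_\psi\mu_{tsa}.\tag{5}$$

**Step 2: construct the policy.** By induction on $t$, we construct $\rho_{tsa}\in\mathcal H$ such that
$$\|\rho_{tsa}/w_{tsa}-1\|_2\le12q\eta,\qquad\sum_a\rho_{tsa}=\rho_{ts}.\tag{6}$$
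Here $\rho_{0,s_0}=1$ and $\rho_{t+1,s'}=\sum_{s,a}P(s'\mid s,a)\rho_{tsa}$.

Let $G_t$ be the set of $z$ for which $\rho_{t'sa}(z)/w_{t'sa}\in[\frac12,\frac32]$ for all $t'<t$ and all $s,a$. By (6), hypercontractivity with $k=\ell$, and Markov's inequality,
$$\Gamma(G_t^c)\le N_0\big(24q\eta\,\ell^{q/2}\big)^\ell\le N_0e^{-\ell}.\tag{7}$$
For $z\in G_{t+1}$, define
$$\pi_z(a\mid t,s)=\rho_{tsa}(z)/\rho_{ts}(z).$$
For other $z$, choose any retained action. If $z\in G_t$, then $\pi_z$ survives and reaches $(t,s)$ with probability exactly $\rho_{ts}(z)$.

Suppose that the construction is complete before time $t$. Put $\hat u=u_t$ if $z\in G_t$ and $\|u_t\|\le\eta$, and $\hat u=0$ otherwise. Define an operator $\mathcal B_{ts}$ on $\mathcal H$ by
$$\langle\mathcal B_{ts}g,f\rangle=\int g(z)\,\mathbb E^{\pi_z}\big[f(z+\hat u)\mid\text{survival},\ s_t=s\big]\,\Gamma(dz).$$
Outside $G_t$, the conditional expectation is read as $f(z)$. By (3), $\|\mathcal B_{ts}-I\|\le2q\eta\le\frac12$, so $\mathcal B_{ts}$ is invertible. Set
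$$e_{ts}=\mathcal B_{ts}\rho_{ts}-\mu_{ts},\qquad\rho_{tsa}=\mathcal B_{ts}^{-1}\Big(\mu_{tsa}+\frac{w_{tsa}}{w_{ts}}e_{ts}\Big).\tag{8}$$
These polynomials sum to $\rho_{ts}$. If $e_{ts}$ is negligible, then $\|e_{ts}\|_2\le\eta w_{ts}$, and (4) gives
$$\|\rho_{tsa}/w_{tsa}-1\|_2\le2(4q\eta+2q\eta).$$
This is (6). It remains to bound $e_{ts}$.

**Step 3: the residual stays negligible.** Define $\nu_{tsa}$ and $\nu_{ts}$ in the same way as $\mu_{tsa}$ and $\mu_{ts}$, but with the path generated by $\pi_z$. They also satisfy (5). Whenever the polynomials involved satisfy (6), we claim that
$$\nu_{ts}-\mathcal B_{ts}\rho_{ts}\quad\text{and}\quad\nu_{tsa}-\mathcal B_{ts}\rho_{tsa}\quad\text{are negligible.}\tag{9}$$

Given $z$ and $s_t$, the action of a Markov policy is independent of the past. So the defining integrals agree except where $\|u_t\|>\eta$ or $z$ is outside the good set. That set is $G_t$ for the first difference and $G_{t+1}$ for the second.

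By (7), the exceptional event has probability at most $2N_0e^{-\ell}$. For $\|f\|_2=1$, Cauchy–Schwarz and (3) bound its contribution by $2(1+N_0)^q(2N_0e^{-\ell})^{1/2}$. The remaining term is the integral defining $\mathcal B_{ts}$ over the bad set of $z$. By Hölder's inequality, it is at most $2\|\rho\|_4(N_0e^{-\ell})^{1/4}$, where $\rho$ is the relevant polynomial. Since $\|\rho\|_4\le2^{q+1}$, this proves (9).

Combining (5), (8) and (9), we obtain $e_{0,s_0}=0$ and
$$e_{t+1,s'}=\sum_{s,a}P(s'\mid s,a)\frac{w_{tsa}}{w_{ts}}\Theta_\psi e_{ts}+\text{a negligible term}.$$
The bound on the last term is uniform in $t$, because it uses only (6) up to time $t$.

Unroll this recursion. There are at most $N_0$ added terms. Each is multiplied by a combination of operators $\Theta_v$ with $\|v\|\le N_0$, whose weights are non-negative and sum to at most one. Each is therefore amplified by at most $(1+N_0)^q$. So $e_{t+1,s'}$ is negligible, uniformly in $t$, and the induction closes.

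It follows that $\nu_{tsa}-\mu_{tsa}$ is negligible. Taking $f=1$ shows that the rule loses probability at most $2N_0\beta$ to discarding. Restoring the discarded and modified paths, the sum in (ii) is at most $7N_0^2\beta\le1/N_0$.

**Step 4: from moments to total variation.** Fix a retained terminal state $s$. Consider the two laws of $z+u_K$ restricted to survival, $s_K=s$ and $\|u_K\|\le\eta$. Under the rule, restrict also to $z\in G_K$. Let $\Delta_s$ be their difference.

The additional restrictions change masses and moments of degree at most $q$ negligibly. Hence $\int f\,d\Delta_s$ is negligible for $f\in\mathcal H$ with $\|f\|_2\le1$.

The two marginals of $z$ are dominated by $\frac32w_{Ks}\Gamma$ and $w_{Ks}\Gamma$. So (3) gives, for a polynomial of any degree $i$,
$$\Big|\int f\,d\Delta_s\Big|\le3w_{Ks}2^i\|f\|_2.$$

Now take a function $F$ with $|F|\le1$ and Hermite components $F_i$. Since $z'$ is independent of $z$ and the path, Mehler's formula gives
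$$\mathbb E_{z'}F\big(\sigma(z+u_K+z')\big)=\sum_{i\ge0}\sigma^iF_i(z+u_K).$$
The integral of this against $\Delta_s$ is at most a negligible term plus
$$3w_{Ks}\sum_{i>q}(2\sigma)^i\le6w_{Ks}(2\sigma)^{q+1}.$$
Sum over $s$, divide by two, and restore the omitted probability, which is $O(N_0\beta)$. This proves (i). ∎

### A.4 Proof of Theorem 1

We may assume that the stated bound is below $1$. Then $n\ge100K\ln N$, and Lemma 1(a) fails with probability at most $2N^{-5}$. While the counts are regular, each step is rare with probability at most $3b/(2K)$. The depth is thus at most $2+T/K+3bT/(2K)\le5bT/K$.

Apply Lemma 3 to the stage MDPs of Algorithm 1, with
$$N_0=N^{10},\qquad\sigma=T^{-3/q}/32,\qquad R=R_\ell.$$
Its tail condition holds by Lemma 1(c). These choices give $\delta\le T^{-3}/10$ and $h\le C\sqrt b\,\ell(100\ell)^qT^{3/q}$.

**Step 1: freeze the belief.** The *frozen environment* draws each transition from $\tilde P_m$, where $m$ are the counts at the start of the stage. Within a stage, the current and frozen counts agree on rare transitions. By Lemmas 1 and 2, the runs of $\pi^*$ in the frozen environment and in the BAMDP are within total variation
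$$\varepsilon_1=CR\sqrt{bTK}/n+3N^{-5}.$$

**Step 2: simulate.** The *hybrid environment* draws the real transitions of Algorithm 1 from $\tilde P_{m'}$, where $m'$ are its shadow counts.

Suppose that $\zeta$ is $\mathcal N(0,h^2I)$ given the shadow history. Let $\omega\sim\mathbb Q$, and let $\zeta'$ be an independent Gaussian with the same law. By Lemma 3(i), the pair $(s,\zeta+u)$ is within $\delta$ of the pair formed by the terminal state of $\omega$ and $\zeta'+x(\omega)$. Steps 4 and 5 of Algorithm 1 sample exactly the conditional law of $(\omega,\zeta')$ given that pair.

By induction, after $i$ stages the shadow history and $\zeta$ are jointly within $i\delta$ of a frozen run of $\pi^*$ and an independent Gaussian. We treat stages after time $T$ as empty, so $T$ stages suffice.

By Lemma 3(ii), the expected real reward in stage $i+1$ is within $(i+1)\delta$ of that of the frozen run. The hybrid value is therefore at least $v^*-\varepsilon_1-T^2\delta$.

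**Step 3: return to the BAMDP.** Consider the following three conditions in the hybrid environment:

- the shadow counts are regular at all stage boundaries;
- every value of $\zeta$ satisfies $\|\zeta\|_\infty\le h\sqrt{2\ell}$;
- all partial statistics within real stages have norm at most $R$.

By Steps 1 and 2, Lemma 1 and the Gaussian tail bound, they all hold except with probability $\varepsilon_1+2T^2\delta+3N^{-5}$.

While they hold, (1) shows that the current real counts and the shadow counts satisfy Lemma 1(b) with radius $4h\sqrt\ell$. Lemma 2 now compares the hybrid environment with the BAMDP. The loss of Algorithm 1 is at most
$$2\varepsilon_1+3T^2\delta+3N^{-5}+Ch\sqrt{\ell bTK}/n.$$
Substituting $h$, $\ell$ and $\delta$ gives the theorem. ∎

### A.5 Proof of Theorem 2

Put $\ell=\lceil10\ln(N/\varepsilon)\rceil$ and
$$K=\Big\lfloor\min\Big\{\frac{\varepsilon^2n^2}{Cb^2\ell^4T},\ \frac{n}{14\ell},\ T\Big\}\Big\rfloor.$$
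If $K=0$, then $T\le Cb^2\ell^4(1+T/(\varepsilon n))^2$. Exhaustive backward induction costs $N^{O(T)}$, which meets the bound.

Otherwise, run Algorithm 2 with $D=\lceil5bT/K\rceil+\ell+1$. Consider any policy in the BAMDP, allowing it to see the recording coins. These coins are independent of the model, so they do not change $v^*$. Except with probability $\varepsilon/4$, all of the following hold.

- The true counts remain regular, by Lemma 1(a).
- Fewer than $D$ pairs are held. Each step adds one with conditional probability at most $2.5b/K$ while the counts are regular, so a Chernoff bound applies.
- Every pair is held within its first $K\ell$ visits, if it has that many. For a given pair, the coins all fail with probability at most $e^{-\ell}$.
- For every pair, all partial statistics of its first $K\ell$ visits have norm at most $\ell R_\ell$. This is Lemma 1(c), applied to $\ell$ blocks.

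The unrecorded transitions from a pair form an initial segment of its visits, and none is rare. Lemma 1(b) therefore applies with radius $\ell R_\ell$, with the true counts as the regular ones. By Lemma 2 and the choice of $K$, every policy has values within $\varepsilon/2$ in the BAMDP and in the planning MDP. This proves both accuracy claims.

The planning MDP has $N^{O(bD)}$ states, and $T/K\le Cb^2\ell^4(1+T/(\varepsilon n))^2$. This gives the cost. ∎

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 3

**The instance.** Set
$$B=\lceil10^5D\rceil,\qquad\lambda=\Big\lfloor\frac{T}{192B}\Big\rfloor,\qquad\alpha=\max\Big\{1,\frac n{2\lambda}\Big\},\qquad L=\lceil4\sqrt B+B/\alpha\rceil.$$
The condition $D\le cT$ ensures $\lambda\ge1$.

The process passes through $B$ blocks. Its state records the block and a *level* $z\in\{-L,\dots,L\}$, initially zero. Each step pays $(L+z)/(2LT)$.

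Each combination of block and level has one decision state with two actions. One is a separate slow coin with parameters $\alpha,\lambda$. The other is a known pair with the same mean.

A *round* ends when either action produces a sign, which leads to a state recording that sign. From there, with probability $1/2$ the process returns to the decision state and discards the sign. Otherwise the block ends and the sign is added to the level. The level freezes at $\pm L$ and after block $B$.

For the analysis, continue the process beyond $T$ without rewards. Let $Y_i$ be the last sign in block $i$. Let $W_i$ be the fraction of the horizon remaining when that block ends, or zero if the level is already frozen. Every policy has value
$$\frac12+\frac1{2L}\sum_{i=1}^B\mathbb E[Y_iW_i].\tag{10}$$

**An adaptive policy.** Use the unknown coin in the first round of each block. Use it in later rounds exactly when the first sign was $+$.

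The expected duration of a block is at most $6\lambda$, because the reciprocal of the unknown exit probability has mean at most $2\lambda$. So all blocks finish by time $T/2$, except with probability $1/16$. The $Y_i$ are independent with mean $1/(4(2\alpha+1))$. By Kolmogorov's inequality, the level reaches $\pm L$ with probability at most $1/16$.

With probability $1/4$, a block starts with $+$ and has at least two rounds. On this event, (2) and exchangeability give $Y_i$ mean $1/(2\alpha+1)$, independently of the durations. The other cases contribute zero. Hence
$$\sum_i\mathbb E[Y_iW_i]\ge\frac{B}{2(2\alpha+1)}\Big(\frac14-\frac18\Big)\ge\frac{B}{48\alpha}.$$

**A staged policy.** Fix a block. Couple the run with a second run that keeps, throughout this block, the Markov policy in force at its start. In the second run, decisions within the block depend only on time. They and the durations are independent of the signs, so its expected value of $Y_iW_i$ is zero.

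Let $F_i$ be the event that a new stage begins inside the block, before its last sign is drawn. Outside $F_i$, the two runs have the same $Y_iW_i$.

In either run, condition on the past and on an exit occurring in round $k$. By (2), the sign has mean at most $k/(2\alpha)$ in absolute value. Whether a new stage has begun is already determined. Whether this round is the last, and the resulting weight, do not depend on its sign.

The number of rounds is geometric, with second moment $6$. By Cauchy–Schwarz, each run contributes at most $\sqrt{6\mathbb P(F_i)}/(2\alpha)$ in absolute value on $F_i$. Since $\sum_i\mathbb P(F_i)\le D$,
$$\sum_i\mathbb E[Y_iW_i]\le\frac{\sqrt{6BD}}{\alpha}\le\frac{B}{96\alpha}.$$
By (10), the loss is at least
$$\frac{B}{192\alpha L}\ge c\min\Big\{1,\frac{\sqrt B}{\alpha}\Big\}\ge c\min\Big\{1,\frac{T}{n\sqrt D}\Big\}.$$
There are $O(BL)=O(T^2)$ states. ∎

### B.2 Proof of Theorem 4

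Consider formulas with $M$ clauses, each containing at most two literals on distinct variables. Let $\mathrm{val}$ be the largest fraction of clauses that can be satisfied.

We use the following consequence of sparsification (Impagliazzo et al., 2001), quasi-linear PCPs (Dinur, 2007), and the reduction of Garey et al. (1976). There are constants $c_1<c_2$ such that, under the randomised ETH, distinguishing $\mathrm{val}\le c_1$ from $\mathrm{val}\ge c_2$ cannot be done in time $\exp(M^{1-\gamma'})$ for any $\gamma'>0$.

Duplicate $O(\sqrt M)$ clauses so that $M=L^2$. This changes $\mathrm{val}$ by $o(1)$. Split the clauses into $L$ groups of size $L$, one for each level $z\in\{1,\dots,L\}$. Give each clause its own slow coin, with $\alpha=L$ and a common $\lambda$. Fix a small constant $\kappa\in(0,1/2)$, and put $J=\lfloor\kappa M\rfloor$.

**The instance.** It has two phases.

1. *Writing.* The agent assigns the variables in order. After each assignment, it tosses the coin of every clause that this assignment satisfies.
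2. *Reading.* A level is drawn uniformly from $\{1,\dots,L\}$. In each of $J$ rounds, a uniformly random clause at the current level is announced. The agent tosses either that clause's coin or a known fair coin, and the sign is added to the level. Tossing stops if the level reaches $0$ or $L+1$.

The only reward is $z/(L+1)$ at the end.

Each potential toss has a fixed time slot of length $\lceil20\lambda\ln M\rceil$. Time-dependent action sets enforce this schedule. A clause's coin uses the same state in both phases, and this loses no information needed to continue. During writing, the time and the coin determine the current variable and its value. During reading, the coin determines the level.

An unfinished toss leads to a zero-reward sink. Each exit probability is at least $1/(2\lambda)$ except with probability $e^{-\Omega(L)}$. So under any policy, all tosses finish with probability $1-o(1)$. Up to an $o(1)$ change in value, we may analyse the game in which they always finish.

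We can take $T=CM\lambda\lceil\ln M\rceil$. Choose the least $\lambda$ for which $2L\lambda\ge T^\theta$. Then $T$ and $N$ are polynomial in $M$, and
$$T^{2-2\theta}=O(M\ln^2M).\tag{11}$$

**Writing.** Let $Z_i$ be the sum of the signs of coin $i$ in this phase. There are at most two such tosses, and the first is fair. A second toss changes the conditional expectation of $(Z_i)_+$ by $O(1/L)$. Thus, under any policy,
$$\mathbb E\,\frac1M\sum_i(Z_i)_+=\tfrac12\,\mathbb E[\text{fraction of clauses satisfied}]+O(1/L).\tag{12}$$

**Repeated announcements are few.** Let $i_r$ be the clause announced in round $r$, and $k_r$ the number of its earlier announcements. Let $g_r$ be the conditional mean of the sign used. Set $k_r=g_r=0$ after tossing stops. By (2), $|g_r|\le(2+k_r)/(2L)$. Put $G=\mathbb E\sum_r|g_r|$.

Fix a round and its level $z$. The distance from $z$ increases by one in each later round started at $z$. In other rounds, its drift is at least $-|g_r|$. The expected final distance is at most $\sqrt J+G$. So the expected number of returns to $z$ is at most $\sqrt J+2G$.

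Each return repeats the fixed round's clause with probability $1/L$. Therefore
$$\sum_r\mathbb Ek_r\le\frac{J(\sqrt J+2G)}{L},\qquad G\le\frac JL+\frac1{2L}\sum_r\mathbb Ek_r.$$
These inequalities give $G\le3\kappa L$ and
$$\sum_r\mathbb Ek_r\le7\sqrt\kappa\,J.\tag{13}$$

**Announcements are almost uniform.** Let $\mathbb P$ be the law of the run. Let $\mathbb P_0$ have the same writing phase, but fair signs throughout reading.

Under $\mathbb P_0$, the level is a simple random walk until it stops. Given this walk, $k_r$ is binomial with success probability $1/L$. Its number of trials is the number of earlier visits to the current level, which has second moment $O(J)$. Hence $\mathbb E_0k_r^2=O(1)$, and (2) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\sum_r\frac{\mathbb E_0(2+k_r)^2}{8L^2}=O(\kappa).$$

Under $\mathbb P_0$, announcements are independent of the writing phase. In a given round, each clause is announced with probability at most $1/M$, and tossing has stopped with probability $O(\sqrt\kappa)$. Count $(Z_{i_r})_+$ as zero after stopping. Since $|Z_i|\le2$, Pinsker's inequality gives
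$$\mathbb E(Z_{i_r})_+=\mathbb E\,\frac1M\sum_i(Z_i)_++O(\sqrt\kappa).\tag{14}$$

**The value.** By (2), the announced coin has mean within $k_r/L+L^{-2}$ of $Z_{i_r}/(2L)$. Every policy thus satisfies
$$g_r\le\frac{(Z_{i_r})_+}{2L}+\frac{k_r}{L}+\frac1{L^2}.$$
The policy that uses the announced coin exactly when $Z_{i_r}>0$ satisfies the corresponding lower bound, with both error terms subtracted.

The value of a policy is $\frac12+\frac1{L+1}\sum_r\mathbb Eg_r$. By (12)–(14),
$$v^*=\frac12+\frac\kappa4\big(\mathrm{val}+O(\sqrt\kappa)\big)+o(1).$$
For a sufficiently small absolute constant $\kappa$, approximating $v^*$ to within $\varepsilon_0=\kappa(c_2-c_1)/20$ distinguishes the two cases. By (11), a running time of $\exp(T^{2-2\theta-\gamma})$ would contradict the randomised ETH. ∎
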